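\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent{\em Proof:} }{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\wb}{\widehat{\beta}_N}
\newcommand{\gb}{\overline{g}_N}
\newcommand{\wC}{\widehat{C}_N}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\large\bf On the Global Minimum of the Quadratic Inference Function:
Inconsistency, Sharp Thresholds and Nonnegative Weights}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
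\medskip

Qu, Lindsay and Li (2000) proposed to fit regression models to correlated data by minimizing a {\em quadratic inference function} (QIF), and Pilla and Loader (2005) developed the large-sample theory on a fixed compact parameter space. We show that under the log link this theory does not describe the global minimum. With $N$ subjects, $q$ parameters and $s\ge2$ basis matrices, we prove that (1) one continuous time-varying covariate forces the infimum of the QIF to be at most $qs$, whatever the responses, so that the estimator is inconsistent; (2) for counts with Gaussian covariates the infimum converges in law to $\min(\chi^2_{qs-q},s)$, the estimator diverges with limiting probability $P(\chi^2_{qs-q}>s)$, and for $s\le3$ the 5\% QIF test has limiting power zero; (3) in gamma regression, consistency fails even on a fixed ball of radius $R$, with a sharp transition at $q=(\log N/R)^2$; and (4) for monotone quasi-scores, requiring the weights implicit in the QIF to be nonnegative restores the whole theory with no loss of efficiency. Among generalized empirical likelihood criteria, this requirement is necessary and sufficient for global consistency.

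\medskip
\noindent{\em Key Words:} Continuous updating; Empirical likelihood; Extended score; Generalized method of moments; Global consistency; Longitudinal data; Random exponential sums.

\section{Introduction}

A longitudinal study records responses $Y_{it}$ and covariates $x_{it}\in\R^q$ at times $t=1,\ldots,n$ on independent subjects $i=1,\ldots,N$. Write $X_i$ for the $n\times q$ design matrix of subject $i$. A marginal model specifies
\[
 E(Y_{it}\mid X_i)=h(x_{it}^T\beta),\qquad
 {\rm var}(Y_{it}\mid X_i)=\phi\,v(x_{it}^T\beta),
\]
and leaves the correlation within a subject unspecified. The functions $h$ and $v>0$ are known and smooth on $\R$, and $\beta_0$ denotes the true parameter. The appeal of the QIF is that it supplies an objective function for this model, to be minimized and differenced like a negative loglikelihood. This article asks whether its minimum lies where it should.

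\subsection{Background}

The generalized estimating equations of Liang and Zeger (1986) require a working correlation matrix. Qu, Lindsay and Li (2000) expanded its inverse in basis matrices and combined the resulting scores by the generalized method of moments (GMM; Hansen, 1982). Their QIF is a continuously updated GMM criterion in the sense of Hansen, Heaton and Yaron (1996). Pilla and Loader (2005) derived its local quadratic approximation and the chi-squared limits of its tests. They assumed a compact parameter space, noted that otherwise their consistency result covers only local minima, and plotted a QIF surface with ridges and valleys far from the truth. They did not determine how deep such valleys are.

Difficulties with continuously updated criteria are well documented. Hansen, Heaton and Yaron (1996) met extreme estimates in simulations, and Stock and Wright (2000) explained the breakdown of conventional GMM inference by weak identification. In asset pricing, Toda and Walsh (2017) found spurious GMM estimates when heavy tails destroy the moments, and Kroencke (2025) reported low power of identification-robust tests. In our limit theorems the model is correct, it is strongly identified, and all moments may be finite.

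For linear and polynomial moments, the global minimum can now be computed exactly (Moreira, Newey and Sharifvaghefi, 2026; Borelli et al., 2026). Liang and Chen (2023) give sufficient conditions for global consistency of empirical likelihood, assuming that the rescaled score converges at infinity. Theories for growing dimension (Leng and Tang, 2012; Cho and Qu, 2013) let $q$ grow as a power of $N$, but they bound the score uniformly over the parameter space or treat local minimizers. None of these results locates the global minimum of the QIF under the log link, the standard link for counts and positive responses.

\subsection{Main Results}

Let $r=qs$ be the dimension of the extended score.
\begin{enumerate}
\item Section \ref{sec-finite} gives a deterministic bound. For every sample size, every basis and almost every design, the infimum of the QIF is at most $r$ (Theorem \ref{thm-finite}). The estimator is therefore inconsistent. With $s=2$ and $q\le7$, the 5\% goodness-of-fit test cannot reject, however wrong the model is.
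\item Section \ref{sec-limit} finds the exact limit for counts with Gaussian covariates. The distant minimum converges to $s$, whatever the value of $q$, and competes with a $\chi^2_{r-q}$ minimum near $\beta_0$ (Theorem \ref{thm-limit}). For $s=2$ it wins with limiting probability $0.74$, $0.92$ and $0.996$ when $q=4$, $6$ and $10$. We also obtain the critical radius of the parameter space, an explicit multiple of $\sqrt{\log N}$, and the limit of the test statistic (Theorem \ref{thm-test}).
\item Section \ref{sec-dim} shows that compactness protects the estimator only in very low dimension. In a gamma regression on a ball of radius $R$, with $q/(\log N)^2\to\lambda$, the estimator is consistent if $\lambda R^2<1$. If $\lambda R^2>1$, it stays away from $\beta_0$ with probability tending to one (Theorem \ref{thm-dim}).
\item Section \ref{sec-pos} gives a remedy without tuning constants. It coincides with the QIF near $\beta_0$ and needs no compactness (Theorem \ref{thm-pos}). Theorem \ref{thm-gel} then determines which generalized empirical likelihood criteria are globally consistent.
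\end{enumerate}

\subsection{The Quadratic Inference Function and Its Weights}

Let $h_i$ be the vector of means and $A_i={\rm diag}\{v(x_{it}^T\beta)\}$. Given basis matrices $M_1,\ldots,M_s$, the extended score $g_i(\beta)\in\R^r$ has blocks
\[
 g_{ij}(\beta)=\nabla h_i^TA_i^{-1/2}M_jA_i^{-1/2}(Y_i-h_i),\qquad j=1,\ldots,s.
\]
Put $\gb=N^{-1}\sum_ig_i$ and $\wC=N^{-1}\sum_ig_ig_i^T$. The QIF is $Q_N=N\gb^T\wC^{\dagger}\gb$, where $\dagger$ denotes the Moore--Penrose inverse. It is the squared length of the projection of $\one\in\R^N$ on the column space of the matrix with rows $g_i^T$. Hence
\begin{equation}\label{eq-w}
 Q_N(\beta)=\min\Big\{\|w-\one\|^2:\ \sum_iw_ig_i(\beta)=0\Big\},
\end{equation}
with optimal weights $w_i=1-g_i^T\wC^{\dagger}\gb$. This is the known Euclidean likelihood form of continuous updating (Owen, 2001; Newey and Smith, 2004; Antoine, Bonnal and Renault, 2007). We say that $w$ {\em balances} at $\beta$ if it satisfies the constraint.

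By (\ref{eq-w}), $Q_N$ is unchanged when all the $g_i$ are multiplied by one nonsingular matrix. Moreover, for any $c\in\R^r$ and $w\in\R^N$,
\begin{equation}\label{eq-two}
 \frac{|\sum_ic^Tg_i|}{\{\sum_i(c^Tg_i)^2\}^{1/2}}\ \le\ Q_N^{1/2}\ \le\
 \|w-\one\|+\frac{\|\sum_iw_ig_i\|}{\lambda_{\min}(N\wC)^{1/2}}.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second follows by projecting $w$ on the balancing vectors.

Equation (\ref{eq-w}) shows the mechanism behind our results. A subject with an enormous score can cancel all the others, in the direction of that score, by taking a tiny negative weight. The cost is about one. Such downweighting is related to the robustness of the QIF studied by Qu and Song (2004). Under the log link, however, the minimization creates enormous scores from uncontaminated data.

A {\em QIF estimator} over $\mB$ is any $\wb\in\mB$ with $Q_N(\wb)\le\inf_{\mB}Q_N+o_p(1)$. Unless stated otherwise, $\mB=\R^q$. The statistic for a hypothesis $H_0$ is $T_N=\inf_{H_0}Q_N-\inf Q_N$. We write w.h.p.\ for ``with probability tending to one''. A bound $N^{a+o(1)}$ means that the bound $N^{a+\varepsilon}$ holds w.h.p.\ for every $\varepsilon>0$, and similarly for lower bounds. Positive constants $c,C$ may change from line to line.

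\section{Large-Sample Properties Near the True Parameter}

\begin{assumption}\label{as-loc}
The pairs $(Y_i,X_i)$ are independent and identically distributed, and $M_1=I$. The supremum of $\|g_i\|+\|\nabla g_i\|$ over some neighborhood of $\beta_0$ is square integrable. The matrices $\Sigma=E\{g_i(\beta_0)g_i(\beta_0)^T\}$ and $-E\{\nabla g_{i1}(\beta_0)\}$ are positive definite.
\end{assumption}

Put $D=E\{\nabla g_i(\beta_0)\}$ and $J=D^T\Sigma^{-1}D$. Throughout, $W\sim\chi^2_{r-q}$ and $W'\sim\chi^2_p$ are independent. The next lemma restates the classical theory (Hansen, 1982; Pilla and Loader, 2005).

\begin{lemma}[Local theory]\label{lem-loc}
Under Assumption \ref{as-loc}, the following hold for every sufficiently small closed ball $U$ centered at $\beta_0$.
\begin{enumerate}
\item[(a)] $Q_N(\beta)^{1/2}\ge c\sqrt N\|\beta-\beta_0\|-O_p(1)$ uniformly on $U$.
\item[(b)] Uniformly over bounded $\xi$, we have $Q_N(\beta_0+N^{-1/2}\xi)=\|\Sigma^{-1/2}\{\sqrt N\gb(\beta_0)+D\xi\}\|^2+o_p(1)$, and the optimal weights satisfy $\max_i|w_i-1|=o_p(1)$.
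\item[(c)] $\inf_UQ_N\dto W$, and a QIF estimator over $U$ satisfies $\sqrt N(\wb-\beta_0)\dto N(0,J^{-1})$. If $H_0\ni\beta_0$ is an affine subspace of codimension $p$, then jointly $\inf_{U\cap H_0}Q_N\dto W+W'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $\beta_0$, the matrices $\wC$ and $\nabla\gb$ converge uniformly to continuous limits, and $D$ has rank $q$. On a small ball, therefore, w.h.p.\ $\wC$ is bounded and nonsingular and $\|\gb(\beta)-\gb(\beta_0)\|\ge c\|\beta-\beta_0\|$. This gives (a). Part (b) follows from the mean value theorem and $\max_i\sup_U\|g_i\|=o_p(\sqrt N)$. Parts (a) and (b) and the central limit theorem reduce (c) to Gaussian least squares.
\end{proof}

\section{A Finite-Sample Bound under the Log Link}\label{sec-finite}

\begin{theorem}[Universal bound]\label{thm-finite}
Let $h=\exp$ and $v=h^\kappa$ with $\kappa$ rational. If $\kappa=2$, let the responses be nonzero. Suppose that the model has an intercept and a covariate whose $Nn$ observed values are linearly independent over the rationals. The responses, the other covariates and the basis matrices are otherwise arbitrary. Then there is $\delta\in\R^q$ such that, for every $\beta$,
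\[
 \limsup_{\tau\to\infty}Q_N(\beta+\tau\delta)\le r .
\]
More precisely, there are balancing weights along this ray of which at most $r$ tend to zero while all the others equal one.
\end{theorem}

The proof compares leading terms of exterior products, a standard device for limits of linear spaces (Maclagan and Sturmfels, 2015).

\medskip
\begin{proof}
Add to the distinguished covariate a large constant outside the rational span of its values. This gives a $\delta$ for which the numbers $c_{it}=x_{it}^T\delta$ are positive and rationally independent. If $\kappa=2$, change the sign of $\delta$. With $\mu_{it}$ the fitted means,
\[
 g_{ij}=\sum_{k,l}(M_j)_{kl}\,x_{ik}\,\mu_{ik}^{1-\kappa/2}\mu_{il}^{-\kappa/2}(Y_{il}-\mu_{il}).
\]
Collecting equal exponents, we obtain $g_i(\beta+\tau\delta)=\sum_az_{i,a}e^{\tau a}$, where $a$ ranges over the distinct values of
\[
 (1-\kappa/2)c_{ik}-(\kappa/2)c_{il}\quad\mbox{and}\quad(1-\kappa/2)(c_{ik}+c_{il}).
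\]
These expansions have two properties.

(i) A sum of exponents from distinct subjects determines its nonzero summands and their subjects. This follows from rational independence.

(ii) The vector $z_{i,0}$ lies in the span of the $z_{i,a}$ with $a>0$. Indeed, the exponent zero occurs only for $\kappa\in\{1,2\}$. For $\kappa=1$ we have $z_{i,0}=\sum_lY_{il}m_l$ with $m_l=\{(M_j)_{ll}x_{il}\}_j$, and the coefficient of $e^{\tau c_{il}}$ is a nonzero scalar times $m_l$. For $\kappa=2$ we have $z_{i,0}=-\sum_lm_l$ with $m_l=\{\sum_k(M_j)_{kl}x_{ik}\}_j$, and the coefficient of $e^{-\tau c_{il}}$ is a nonzero scalar times $m_l$.

Let $\varrho\le r$ be the largest size of a linearly independent family $z_{i_1,a_1},\ldots,z_{i_\varrho,a_\varrho}$ from distinct subjects. If $\varrho=0$, there is nothing to prove. Otherwise choose such a family with the largest sum of exponents, and let $I_*$ be its set of subjects. No exponent in it is zero: by (ii), a vector $z_{i,0}$ could be exchanged for some $z_{i,a}$ with $a>0$ while keeping independence. By (i), the maximizing family is unique.

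For a set $I$ of $\varrho$ subjects, expand $\Omega_I=\bigwedge_{i\in I}g_i(\beta+\tau\delta)$ multilinearly. Uniqueness shows that $\Omega_{I_*}\ne0$ for large $\tau$, and that $\|\Omega_I\|/\|\Omega_{I_*}\|\to0$ for $I\ne I_*$. Every exterior product of $\varrho+1$ scores vanishes. Thus $g_i=\sum_{k\in I_*}\theta_{ik}g_k$ for $i\notin I_*$, and Cramer's rule gives
\[
 |\theta_{ik}|=\|\Omega_{(I_*\setminus\{k\})\cup\{i\}}\|\,/\,\|\Omega_{I_*}\|\to0 .
\]
The weights $w_i=1$ for $i\notin I_*$ and $w_k=-\sum_{i\notin I_*}\theta_{ik}$ for $k\in I_*$ balance, and $\|w-\one\|^2\to\varrho$.
\end{proof}

\begin{corollary}\label{cor-inc}
In the model of Theorem \ref{thm-finite}, suppose that the $n$ values of one covariate on a subject have a joint density. Then, almost surely and for every $N$, we have $\inf Q_N\le r$, and the region $\{Q_N\le c\}$ is unbounded for every $c>r$. If Assumption \ref{as-loc} also holds and $s\ge2$, then
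\[
 \liminf_{N\to\infty}P(\wb\notin U)\ge P(W>r)>0 .
\]
\end{corollary}

\begin{proof}
Rational dependence confines the values to countably many hyperplanes. Apply Theorem \ref{thm-finite} and Lemma \ref{lem-loc}(c).
\end{proof}

For $s=2$ and $q\le7$, the 95th percentile of $\chi^2_{r-q}$ exceeds $r$, so the goodness-of-fit test never rejects. The argument for $\kappa=2$ also applies unchanged to the instrumental-variable moments $m_i(Y_ie^{-x_i^T\beta}-1)$, with arbitrary instruments $m_i$.

\section{Asymptotic Distribution of the Global Minimum}\label{sec-limit}

We now determine the actual depth of the distant valleys.

\begin{assumption}\label{as-des}
We have $x_{it}=(1,u_{it})$ and $\beta=(\alpha,\gamma)$, where $u_{it},\gamma\in\R^d$ and $d=q-1\ge3$. The vectors $u_{i1},\ldots,u_{in}$ are centered and jointly Gaussian with ${\rm cov}(u_{ik},u_{il})=\rho_{kl}I_d$. Here $(\rho_{kl})$ is a nonsingular correlation matrix with positive entries.
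\end{assumption}

\begin{assumption}\label{as-resp}
We have $h=v=\exp$, and the responses are counts. With $\mu_{it}$ the true means, $E(Y_{it}^m\mid X_i)\le C_m(1+\mu_{it})^m$ for all $m$, and $P(Y_{it}=1\mid X_i)\ge\pi(\mu_{it})$ for a positive continuous function $\pi$ on $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as-basis}
We have $s\ge2$, and $M_2,\ldots,M_s$ are the adjacency matrices of disjoint nonempty sets $E_2,\ldots,E_s$ of pairs of distinct time points.
\end{assumption}

Poisson and negative binomial margins satisfy Assumption \ref{as-resp}. Assumption \ref{as-basis} covers the exchangeable basis and the AR-1 and AR-2 bases in the simulations of Pilla and Loader (2005). Assumptions \ref{as-loc}--\ref{as-basis} are in force throughout this section.

Assumption \ref{as-loc} follows from the other three when $M_1=I$, $\gamma_0\ne0$ and ${\rm cov}(Y_i\mid X_i)$ is positive definite. To see this, note that a null vector $(c_1,\ldots,c_s)$ of $\Sigma$ satisfies $\sum_jM_jA_i^{1/2}X_ic_j\equiv0$. Each row of this identity is a sum of functions $e^{\gamma_0^Tu_{il}/2}x_{il}^Tc_j$ of distinct variables $u_{il}$. Each such function must be constant, which forces $c_j=0$.

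Omit the subject index and put $f^{\pm}_{kl}=(u_k\pm u_l)/2$. The blocks of the score are
\begin{align}
 g_{i1}&=\sum_kY_k\,(1,u_k)-e^\alpha\sum_ke^{\gamma^Tu_k}(1,u_k),\label{eq-b1}\\
 g_{ij}&=\sum_{(k,l)}Y_l\,e^{\gamma^Tf^-_{kl}}(1,f^-_{kl}+f^+_{kl})
   -2e^\alpha\sum_{\{k,l\}}e^{\gamma^Tf^+_{kl}}(1,f^+_{kl}),\qquad j\ge2,\label{eq-bj}
\end{align}
where the sums run over ordered and unordered pairs in $E_j$, respectively. Call $u_k$ and $f^+_{kl}$ the {\em plus forms}, and $f^-_{kl}$ the {\em minus forms}, of their blocks. A form $f$ has law $N(0,\sigma_f^2I_d)$, with $\sigma_f^2=1$ for $u_k$ and $\sigma_f^2=(1\pm\rho_{kl})/2$ for $f^\pm_{kl}$. Define
\[
 \sigma_{\pm}=\min_{j\ge2}\ \max_{\{k,l\}\in E_j}\{(1\pm\rho_{kl})/2\}^{1/2},
 \qquad\mbox{so that}\quad 0<\sigma_-<\sigma_+<1 .
\]
Let $Z_f=f/\sigma_f$. For $f=f^-_{kl}$, let $\omega_f=Y_l$ and let $Z_f'$ be the standardized $f^+_{kl}$, which is independent of $Z_f$. For a plus form, let $\omega_f=1$ and $Z'_f=0$.

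Define $a=a_N$ by $1-\Phi(a)=1/N$, so that $a^2\sim2\log N$. For a form $f$ and a unit vector $\e\in\R^d$, write
\[
 x_i=\e^TZ_{fi}/a,\qquad y_i=\e^TZ'_{fi}/a,\qquad\omega_i=\omega_{fi}.
\]

\subsection{Lower Bound}

Sums of exponentials of Gaussian variables become dominated by their largest terms at the scale $\sqrt{2\log N}$. This is the freezing transition of the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005). We need a version that is uniform in the direction and in the weights.

\begin{lemma}\label{lem-ext}
The following hold w.h.p., for all forms and uniformly in $\e$.
\begin{enumerate}
\item[(a)] $\max_{i,t}Y_{it}\le N^{o(1)}$ and $\sum_i\exp\{a^2(x_i^2+y_i^2)/2\}\le N^{1+o(1)}$. In particular, $x_i^2+y_i^2\le1+o(1)$.
\item[(b)] For fixed $x\in[0,1)$, at least $N^{1-x^2-o(1)}$ subjects have $x_i\ge x$ and $\omega_i\ge1$.
\item[(c)] For some $\varepsilon_0>0$, no subject has $\e^TZ_f>(1-\varepsilon_0)a$ for two different forms.
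\end{enumerate}
\end{lemma}

\begin{proof}
(a) The responses have all moments. The variable $S_i=\|Z_{fi}\|^2+\|Z'_{fi}\|^2$ is chi-squared. Hence $\max_iS_i\le(1+\varepsilon)a^2$ w.h.p., and $\sum_ie^{(1-\varepsilon)S_i/2}=O_p(N)$. Together these give $\sum_ie^{S_i/2}\le N^{1+3\varepsilon}$ w.h.p.

(b) On $\|u_l\|\le2a$ we have $P(Y_l\ge1\mid X)\ge\mu_l^2/E(Y_l^2\mid X)\ge N^{-o(1)}$, and the complementary event has probability $N^{-4+o(1)}$. Fix a direction and $\varepsilon<1-x$. The number of subjects with $x_i\ge x+\varepsilon$ and $\omega_i\ge1$ is then binomial with mean at least $N^{1-(x+\varepsilon)^2-o(1)}$, and it exceeds half its mean w.h.p. Apply this on a finite $\varepsilon/2$-net of directions, and use $\max_i\|Z_{fi}\|\le2a$.

(c) For $f\ne f'$, the vector $Z_f+Z_{f'}$ has covariance $\sigma^2I_d$ with $\sigma<2$. Its largest norm in the sample is at most $\{\sigma+o_p(1)\}a$.
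\end{proof}

Fix $K<\infty$ and $0<\varepsilon<\min(\varepsilon_0,1/2)$. For $\gamma=\|\gamma\|\e$ and a form $f$, put
\[
 b=\sigma_f\|\gamma\|/a,\qquad b_*=\min(b,1),\qquad
 p_i=\omega_ie^{\gamma^Tf_i}=\omega_ie^{a^2bx_i},\qquad S=\sum_ip_i .
\]
Say that $w$ {\em suppresses} $f$ if $b>1-\varepsilon$ and some subject has both $x_i>1-\varepsilon$ and $w_i<\varepsilon$.

\begin{lemma}[Tilted averages]\label{lem-tilt}
Fix $\zeta\in(0,1)$. W.h.p.\ the following hold for all $f$, all $\gamma\ne0$ and all $w$ with $\|w-\one\|^2\le K$.
\begin{enumerate}
\item[(a)] If $b\le1-\varepsilon$, then $\max_ip_i\le N^{-c}S$.
\item[(b)] If $w$ does not suppress $f$, then $\sum_iw_ip_i>0$, and $\sum_iw_ip_i(x_i,y_i)/\sum_iw_ip_i$ is within $2\zeta$ of $(b_*,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta<\min(\varepsilon,\zeta^2/3)$ be the reciprocal of an integer. Apply Lemma \ref{lem-ext}(b) at a point of $\{0,\delta,\ldots,1-\delta\}$ lying in $[b_*-\delta,b_*]$. This gives
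\begin{equation}\label{eq-S}
 a^{-2}\log S\ge(b-b_*)(1-\delta)+\tfrac12(1+b_*^2-\delta^2)-o(1),
\end{equation}
uniformly in $b$. If $b\le1-\varepsilon$, then $a^{-2}\log p_i\le b+o(1)\le\frac12(1+b^2-\varepsilon^2)+o(1)$. This proves (a).

Let $F$ be the set of subjects with $(x_i-b_*)^2+y_i^2\ge\zeta^2$. If $b>1$, Lemma \ref{lem-ext}(a) gives $x_i\le1-\zeta^2/2+o(1)\le1-\delta$ on $F$. Combine Lemma \ref{lem-ext}(a) with the identity
\[
 bx=(b-b_*)x+\tfrac12(x^2+y^2)+\tfrac12\{b_*^2-(x-b_*)^2-y^2\}.
\]
We obtain
\[
 a^{-2}\log\sum_{i\in F}p_i\le(b-b_*)(1-\delta)+\tfrac12(1+b_*^2-\zeta^2)+o(1).
\]
By (\ref{eq-S}), $\sum_Fp_i\le N^{-c}S$.

A subject with $x_i\le1-\varepsilon$ also has $p_i\le N^{-c}S$, by Lemma \ref{lem-ext}(b) with $x=1-\varepsilon$. At most $4K$ subjects have $w_i<\varepsilon$, and all $|w_i|\le1+\sqrt K$. So if $f$ is not suppressed, the subjects that lie in $F$ or have $w_i<\varepsilon$ contribute $o(S)$ to $\sum|w_i|p_i$. The others have positive weights, contribute at least $\varepsilon S/2$, and lie within $\zeta$ of $(b_*,0)$. Since the $(x_i,y_i)$ are bounded, (b) follows.
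\end{proof}

\begin{proposition}\label{prop-low}
Let $U$ be a neighborhood of $\beta_0$. W.h.p., whenever $\beta\notin U$ and $w$ balances at $\beta$ with $\|w-\one\|^2\le K$, we have $\|\gamma\|>(1-\varepsilon)a/\sigma_+$, and at least $s$ subjects have $w_i<\varepsilon$. Consequently $\inf_{\beta\notin U}Q_N\ge s-o_p(1)$.
\end{proposition}

\begin{proof}
Put $\bar\mu=ne^{\alpha_0+\|\gamma_0\|^2/2}$. The law of large numbers and the Cauchy--Schwarz inequality give, uniformly in $w$,
\begin{equation}\label{eq-resp}
 N^{-1}\sum_iw_i\sum_kY_{ik}(1,u_{ik})=\bar\mu\,(1,\gamma_0)+o_p(1).
\end{equation}
We treat three ranges of $\|\gamma\|$. The constant $K_0\ge1$ is chosen in the second.

{\em Range 1: $\|\gamma\|\le K_0$.} In the same way, the weighted average of $\sum_ke^{\gamma^Tu_{ik}}(1,u_{ik})$ is $ne^{\|\gamma\|^2/2}(1,\gamma)+o_p(1)$, uniformly. Balancing (\ref{eq-b1}) forces $\gamma=\gamma_0+o_p(1)$ and then $\alpha=\alpha_0+o_p(1)$. Thus $\beta\in U$.

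{\em Range 2: $K_0\le\|\gamma\|\le a/2$.} Let $c_0=\|\gamma_0\|+1$. Eliminating $\alpha$ from the first block gives
\begin{equation}\label{eq-elim}
 \sum_iw_i\sum_ke^{\gamma^Tu_{ik}}(\e^Tu_{ik}-\bar u)=0\quad\mbox{for some }|\bar u|\le c_0 .
\end{equation}
Let $S'$ be the sum of $e^{\gamma^Tu_{ik}}$ over the pairs $(i,k)$ with $\e^Tu_{ik}\ge c_0+1$. The uniform law of large numbers for half-spaces gives $S'\ge cNe^{\|\gamma\|(c_0+1)}$. The sum over all pairs is therefore at most $CS'$.

By Lemma \ref{lem-tilt}(a), the at most $4K$ subjects with $w_i<1/2$ contribute $o(S')$ to (\ref{eq-elim}). For the other subjects, the terms counted in $S'$ contribute at least $S'/2-o(S')$. Their negative terms have total size at most $CNe^{\|\gamma\|c_0}$, which is below $S'/4$ if $K_0$ is large. This contradicts (\ref{eq-elim}).

{\em Range 3: $\tau=\|\gamma\|/a\ge1/2$.} Suppose that $f$ is not suppressed, and take the weighted sum over subjects of its term in (\ref{eq-b1}) or (\ref{eq-bj}). By Lemma \ref{lem-tilt}(b), apart from the displayed sign, this sum is a positive multiple of a vector $(1,z)$ with
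\[
 |\e^Tz/a-\psi(\sigma_f)|\le4\zeta,\qquad\psi(\sigma)=\min(\sigma^2\tau,\sigma).
\]
Since $\psi(1)\ge1/2$ and $\bar u/a\to0$, equation (\ref{eq-elim}) requires a suppressed form in block 1, provided $\zeta$ is small.

In block $j\ge2$, each plus form $f$ and minus form $f'$ satisfy
\[
 \psi(\sigma_f)-\psi(\sigma_{f'})\ge\min\{(\sigma_f^2-\sigma_{f'}^2)/2,\ \sigma_f-\sigma_{f'}\}>0 .
\]
If no form of the block were suppressed and $\zeta$ is small, the two sums in (\ref{eq-bj}) would have different values of $\e^Tz$. They could then not cancel for any $\alpha$.

Hence every block has a suppressed form. By Lemma \ref{lem-ext}(c), the $s$ subjects responsible are distinct. Every block also has a form with $\sigma_f\tau>1-\varepsilon$, which gives the bound on $\|\gamma\|$. The last assertion follows on taking $K=s$ and letting $\varepsilon\downarrow0$.
\end{proof}

\subsection{Upper Bound}

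One suppressed subject removes only one of the $q$ constraints in a block. We show that in some direction the other constraints are nearly satisfied by chance.

\begin{proposition}\label{prop-up}
Let $\mL\subset\R^d$ be a linear subspace of dimension at least three, and fix $\tau>0$. Let $m_N$ be the infimum of $Q_N(\alpha,\gamma)$ over $\alpha\in\R$ and $\gamma\in\mL$ with $\|\gamma\|=\tau a$.
\begin{enumerate}
\item[(A)] If $\tau>1/\sigma_-$, then $m_N\le s+o_p(1)$.
\item[(B)] If $\tau>1/\sigma_+$, then $m_N\le2s+o_p(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. The constants $L$ and $H$ are chosen in Steps 2 and 3.

{\em Step 1: coordinates.} Choose a {\em leading form} in each block. In block 1 it is $u_1$. In block $j\ge2$ it is a minus form of largest variance in case (A), and a plus form of largest variance in case (B). Let $\sigma_j$ be its standard deviation, so that $b_j=\tau\sigma_j>1$.

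Let $\e$ be a unit vector in $\mL\cap\gamma_0^\perp$, a space of dimension at least two, and take $\gamma=\tau a\e$. Write $z^\perp$ for the projection of $z$ on $\e^\perp$. The {\em height} of a form is $\xi_f=a(\e^TZ_f-a)$. Its {\em mark} is $f^\perp$ for a plus form and $(f^\perp,f^+_{kl})$ for $f=f^-_{kl}$. Height and mark are independent, and $\gamma^Tf=\tau\sigma_f(a^2+\xi_f)$.

We apply a nonsingular linear map to each block. If the leading form is a plus form, map $(1,z)$ to $(1,\,a(\e^Tz/\sigma_j-a)-H,\,z^\perp)$. Otherwise map $(1,z)$ to $(1,\,z-\sigma_ja\e)$. Then rescale the block so that the term of its leading form becomes, respectively,
\begin{equation}\label{eq-lead}
 e^{b_j(\xi_f-H)}(1,\ \xi_f-H,\ f^\perp)\qquad\mbox{or}\qquad
 Y_l\,e^{b_j(\xi_f-H)}(1,\ f^+_{kl}+f^\perp+\sigma_j\xi_f\e/a).
\end{equation}

In case (B) take $\alpha=0$. In case (A) define $\alpha$ by
\[
 e^{\alpha+\tau(a^2+H)}=N\bar\mu a^2/\{2(d-1)L\}.
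\]
By (\ref{eq-resp}), the transformed response terms $Y_k(1,u_k)$ of block 1 then sum to
\begin{equation}\label{eq-drift}
 (0,\ 2(d-1)L,\ 0)+o_p(1),
\end{equation}
and each of them is $o_p(1)$, uniformly in $\e$ and in the subject.

{\em Step 2: a pattern that balances.} Let $\cc_1,\ldots,\cc_d$ be an orthonormal basis with $\cc_d=\e$. For each leading form we prescribe some ordinary points, with height $H$ and weight one, and one or two {\em anchors}, with mark zero.
\begin{itemize}
\item Case (A), $j\ge2$. The ordinary marks are $(0,\pm\cc_\nu)$, $\nu\le d$. The anchor has height $H+L$ and weight $-2de^{-b_jL}$. With $Y_l=1$, the limits of the vectors (\ref{eq-lead}) have weighted sum zero.
\item Case (A), $j=1$. The ordinary marks are $\pm\cc_\nu$, $\nu<d$. The anchor has height $H+L$ and weight $-2(d-1)e^{-b_1L}$. The weighted sum cancels the limit in (\ref{eq-drift}).
\item Case (B), all $j$. The ordinary marks are $\pm\cc_\nu$, $\nu<d$. There are anchors at heights $H+L$ and $H+2L$, with weights $-4(d-1)e^{-b_jL}$ and $2(d-1)e^{-2b_jL}$. The weighted sum is zero.
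\end{itemize}
In each block the prescribed vectors span $\R^q$. We thus have a relation $G_0w_0+y_0=0$, in which $G_0$ is block diagonal of rank $r$. In the chosen coordinates it depends on neither $H$ nor $\e$.

Let $s'\in\{s,2s\}$ be the number of anchors. Choose $L$ so large that $\|w_0-\one\|^2<s'+\varepsilon$. By continuity, there is $\delta>0$ such that whenever
\begin{equation}\label{eq-pert}
 \|G-G_0\|+\|y-y_0\|\le\delta ,
\end{equation}
the vector $w=w_0-G^\dagger(Gw_0+y)$ satisfies $Gw+y=0$ and $\|w-\one\|^2\le s'+2\varepsilon$.

{\em Step 3: the pattern occurs.} Define
\[
 B(\e)=\sum_i\sum_j\sum_f1(\xi_{fi}\le0)\,\omega_{fi}\,e^{b_j\xi_{fi}}\,
 (1+|\xi_{fi}|+\|{\rm mark}_{fi}\|),
\]
where $f$ runs over the forms of block $j$ with $\sigma_f=\sigma_j$. The density of a height, multiplied by $N$, is $\{1+o(1)\}\exp\{-\xi-\xi^2/(2a^2)\}$. Because $\e\perp\gamma_0$, the mean $E(\omega_f\mid X)$ is a function of the mark alone. Since $b_j>1$, it follows that $EB(\e)\le C_0$, with $C_0$ independent of $N$ and $\e$.

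The transformed terms counted in $B(\e)$ have total norm at most $C_1(1+H)e^{-H}B(\e)$. Choose $H>1$ so that this is below $\delta/3$ when $B(\e)\le2C_0/\varepsilon$.

To each prescribed point attach a {\em cell}: the event that the height and mark of the leading form lie in a small ball around that point, and that $Y_l=1$ if the form is a minus form. Take the balls disjoint and inside $\{\xi>0\}$. Take them also so small that the vectors (\ref{eq-lead}) deviate from their prescribed values by less than $\delta/3$ in total. By Assumption \ref{as-resp}, each cell has probability at least $c/N$, uniformly in $\e$. Call $\e$ {\em good} if each cell contains exactly one subject and no other height in the sample is positive.

Take $m$ pairwise nonparallel directions in $\mL\cap\gamma_0^\perp$. The events $\{\xi_f>0\}$, over these directions and all forms, each have probability $1/N$. The underlying Gaussian variables have pairwise correlations below one, so intersections have probability $o(1/N)$. By the Poisson approximation to the multinomial, the counts in the cells and in the rest of these events are asymptotically independent Poisson variables. The $m$ directions are therefore good asymptotically independently, each with probability at least some $\pi_0>0$ that does not depend on $m$. Choose $m$ with $(1-\pi_0)^m<\varepsilon$.

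Condition on the identities and data of the $O_p(1)$ subjects that have a positive height in one of the $m$ directions. This determines the first good direction $\e$, if there is one. The remaining subjects are independent, each conditioned on an event of probability $1-O(1/N)$. By Markov's inequality, they contribute more than $C_0/\varepsilon$ to $B(\e)$ with probability at most $\varepsilon+o(1)$.

As in Lemma \ref{lem-ext}(c), w.h.p.\ a subject with one positive height has all its other heights in these directions below $-ca^2$. Such subjects therefore contribute $o_p(1)$ to $B(\e)$, and different cells contain different subjects. Thus, with probability at least $1-2\varepsilon-o(1)$, some good $\e$ has $B(\e)\le2C_0/\varepsilon$.

{\em Step 4: the remaining terms.} Consider a form of block $j$ with $\vartheta=\sigma_f/\sigma_j<1$. Since $b_j>1$ and $\vartheta x_i<1$, Lemma \ref{lem-ext}(a) bounds the total norm of its transformed terms by
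\[
 N^{o(1)}\sum_ie^{b_ja^2(\vartheta x_i-1)}
 \le N^{o(1)}\sum_ie^{a^2(x_i^2/2+\vartheta^2/2-1)}\le N^{\vartheta^2-1+o(1)}.
\]
In case (B), the same bound with $\vartheta=0$ covers the response terms of block 1.

Only the plus forms of blocks $j\ge2$ in case (A) are left. For these, $e^{\alpha+\gamma^Tf}\le N^{1+o(1)}$ by the choice of $\alpha$, and the block has been divided by $N^{2b_j+o(1)}$. Their total norm is at most $N^{2-2b_j+o(1)}$.

Now let the columns of $G$ be the transformed scores of the subjects in the cells, and let $y$ be the sum of all the other transformed scores. Steps 3 and 4 and equation (\ref{eq-drift}) give (\ref{eq-pert}). Giving weight one to all the other subjects, we conclude that $m_N\le s'+2\varepsilon$ with probability at least $1-2\varepsilon-o(1)$.
\end{proof}

\subsection{The Estimator and the Test Statistic}

\begin{theorem}[Limit law and critical radius]\label{thm-limit}
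Under Assumptions \ref{as-loc}--\ref{as-basis}, let $\mB=\{(\alpha,\gamma):\|\gamma\|\le R_N\}$, where $R_N\to\infty$ and $R_N/\sqrt{2\log N}\to R\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $R<1/\sigma_+$, then $\inf_{\mB}Q_N\dto W$ and $\sqrt N(\wb-\beta_0)\dto N(0,J^{-1})$.
\item[(b)] If $R>1/\sigma_+$, then $\liminf_NP(\|\widehat\gamma_N\|>\sqrt{2\log N})\ge P(W>2s)$.
\item[(c)] If $R>1/\sigma_-$, and in particular if $\mB=\R^q$, then
\[
 \inf_{\mB}Q_N\dto\min(W,s)\qquad\mbox{and}\qquad
 P(\|\widehat\gamma_N\|>\sqrt{2\log N})\to P(W>s).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $Q_N(\wb)\le Q_N(\beta_0)+o_p(1)=O_p(1)$. By Proposition \ref{prop-low}, w.h.p.\ either $\wb\in U$ or $\|\widehat\gamma_N\|>(1-\varepsilon)a/\sigma_+$. For small $\varepsilon$ this bound exceeds $\sqrt{2\log N}$.

In case (a) it also exceeds $R_N$, so Lemma \ref{lem-loc}(c) applies. In case (b), Proposition \ref{prop-up} gives $\inf_{\mB\setminus U}Q_N\le2s+o_p(1)$. In case (c), the two propositions give $\inf_{\mB\setminus U}Q_N\to s$ in probability. Compare these with $\inf_UQ_N\dto W$, whose limit has no atoms.
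\end{proof}

For the AR-1 basis and stationary covariates with lag-one correlation $\rho$, the critical radius is $2\{\log N/(1+\rho)\}^{1/2}$.

\begin{theorem}[Asymptotic distribution of $T_N$]\label{thm-test}
Under Assumptions \ref{as-loc}--\ref{as-basis}, consider $H_0\!:\Lambda^T\gamma=0$, where $\Lambda$ has rank $p\le d-3$. Under $H_0$,
\[
 T_N\dto\min(W+W',s)-\min(W,s).
\]
Under every fixed alternative, $T_N\dto s-\min(W,s)$. Hence a test with critical value above $s$ has limiting power zero. This includes every 5\% test when $s\le3$.
\end{theorem}

\begin{proof}
Apply the two propositions with $\mL=\{\gamma:\Lambda^T\gamma=0\}$. They show that the infima of $Q_N$ over $H_0\setminus U$ and over $\R^q\setminus U$ both tend to $s$ in probability. Now use Lemma \ref{lem-loc}(c), taking $U$ disjoint from $H_0$ under an alternative.
\end{proof}

\section{Compact Parameter Spaces of Growing Dimension}\label{sec-dim}

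A covariate vector in dimension $q$ has length about $\sqrt q$. An enormous score can then be produced at a bounded distance from $\beta_0$.

\begin{assumption}\label{as-dim}
We have $h=\exp$ and $v=h^2$. The covariates $x_{it}=x_i\sim N(0,I_q)$ do not vary with time, and $q/(\log N)^2\to\lambda\in[0,\infty)$. The responses are $Y_i=e^{x_i^T\beta_0}V_i$, with $V_i$ independent of $x_i$. The law of $V_i$ on $(0,\infty)^n$ is fixed. It has mean $\one$, all moments, and a density bounded below near $\one$. The basis is $\{I,M_2\}$, where $M_2$ is symmetric and $M_2\one$ is not a multiple of $\one$.
\end{assumption}

The AR-1 basis qualifies when $n\ge3$.

\begin{theorem}[Critical dimension]\label{thm-dim}
Under Assumption \ref{as-dim}, let $\mB$ be the ball of fixed radius $R$ centered at $\beta_0$.
\begin{enumerate}
\item[(a)] If $\lambda R^2<1$, then $\|\wb-\beta_0\|\le N^{-1/2+o(1)}$.
\item[(b)] If $\lambda R^2>1$, then $P(\|\wb-\beta_0\|>R')\to1$ for every $R'<\lambda^{-1/2}$. The same holds for any larger parameter space.
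\end{enumerate}
\end{theorem}

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $S$ be a sum of independent centered vectors $\xi_i\in\R^k$, let $\delta>0$, and put $B=k\delta^{-3}\sum_iE\|\xi_i\|^3$. Then $S$ can be coupled with a centered Gaussian vector $T$ of the same covariance so that $P(\|S-T\|>3\delta)\le CB(1+|\log B|/k)$, with $C$ universal.

\medskip
\begin{proof}
Use the parameter $\theta=\beta_0-\beta$. Let $\bar V_i=\one^TV_i/n$. Let $\tilde V_i$ be $\one^TM_2V_i-(\one^TM_2\one)\bar V_i$, scaled to variance one. It has mean zero, and $(\bar V_i,\tilde V_i)$ has a nonsingular covariance matrix. After a linear transformation, the blocks are
\[
 g_{i1}(\theta)=x_i(\bar V_ie^{\theta^Tx_i}-1),\qquad g_{i2}(\theta)=x_i\tilde V_ie^{\theta^Tx_i}.
\]
Direct calculation gives $Eg_{i2}=0$ and $E\nabla g_{i2}=0$, together with
\[
 Eg_{i1}=e^{\|\theta\|^2/2}\theta,\qquad
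 E\nabla g_{i1}=e^{\|\theta\|^2/2}(I+\theta\theta^T).
\]
Conditioning on $x_i$ shows that $Eg_ig_i^T\ge cI$.

W.h.p., $\max_i\|x_i\|\le\sqrt q+2\sqrt{\log N}$ and $\max_i\|V_i\|\le N^{o(1)}$. At any one bounded $\theta$ chosen independently of the sample, $\max_ie^{\theta^Tx_i}\le N^{o(1)}$. At such a point, Chebyshev's inequality places the sample means of $g_i$, $\nabla g_i$ and $g_ig_i^T$ within $N^{-1/2+o(1)}$ of their expectations. In particular, $Q_N=O_p(q)$ at $\theta=0$.

{\em Step 1: small balls.} Let $\lambda R'^2<1$ and $\theta=\tau\e$, with $0\le\tau\le R'$ and $\|\e\|=1$. The functions $f_i(\tau)=\e^Tg_{i1}(\tau\e)$ are nondecreasing. Their sum $F$ has derivative at least $N/2$ for $\tau\le\tau_0=(\log N)^{-2}$. Hence, uniformly in $\e$,
\begin{equation}\label{eq-F}
 F(\tau)\ge N\min(\tau,\tau_0)/2-N^{1/2+o(1)} .
\end{equation}

For $\tau\ge\tau_0$, monotonicity gives $\sum_i|f_i(\tau)|\le F(\tau)+2\sum_i|f_i(0)|\le N^{o(1)}F(\tau)$. Also $\max_i|f_i(\tau)|\le N^{R'\sqrt\lambda+o(1)}$. By (\ref{eq-two}), $Q_N\ge N^{1-R'\sqrt\lambda-o(1)}$. For $\tau\le\tau_0$ we have $\sum_if_i(\tau)^2\le N^{1+o(1)}$. Thus, on this ball, $Q_N\le(\log N)^3$ forces $\|\theta\|\le N^{-1/2+o(1)}$. This proves (a).

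For such small $\theta$, Taylor expansion shows that $N^{-1/2}\sum_ig_{i2}(\theta)$ is within $N^{-1/2+o(1)}$ of $Z_0=N^{-1/2}\sum_ig_{i2}(0)$. The sample second moment matrix of $g_{i2}(\theta)$ is equally close to $I$. Dropping the first block of constraints in (\ref{eq-w}), we obtain
\begin{equation}\label{eq-near}
 \inf_{\|\theta\|\le R'}Q_N\ge\|Z_0\|^2-o_p(1).
\end{equation}

{\em Step 2: special subjects.} Now let $\lambda^{-1/2}<R_1<R$, and fix an integer $m$. The event $\{1\le\bar V_i\le2,\ |\tilde V_i|\le N^{-3/4}\}$ has probability $\pi_N\ge cN^{-3/4}$. Consider the model in which $m$ randomly placed subjects, called {\em special}, are drawn conditionally on this event. Its likelihood ratio to the true model is $\binom{K_N}{m}/\{\binom Nm\pi_N^m\}$, where $K_N$ counts the subjects in the event. This ratio tends to one in probability, so the total variation distance tends to zero. We may therefore work in the new model.

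Label the special subjects $1,\ldots,m$, condition on them, and put $\theta_k=R_1x_k/\|x_k\|$. Then $\|x_k\|=\{\sqrt\lambda+o_p(1)\}\log N$, and $\theta_k^T\theta_l=o_p(1)$ for $k\ne l$. Let $\sum'$ run over the other subjects, and put
\[
 Z_k=\{Eg_{i2}(\theta_k)g_{i2}(\theta_k)^T\}^{-1/2}N^{-1/2}{\sum}'g_{i2}(\theta_k).
\]

Fix $k$, and let $w$ be the optimal weights on the nonspecial subjects for the second block alone at $\theta_k$. Then $\|w-\one\|^2=\|Z_k\|^2+o_p(1)\le N^{o(1)}$. By the Cauchy--Schwarz inequality, the $w$-weighted means of $g_i$ and $\nabla g_i$ at $\theta_k$ are still within $N^{-1/2+o(1)}$ of the expectations. The Newton step
\[
 \Delta=-\Big\{{\sum}'w_i\nabla g_{i1}(\theta_k)\Big\}^{-1}
 \Big\{{\sum}'w_ig_{i1}(\theta_k)-Ne^{R_1^2/2}\theta_k\Big\}
\]
thus has norm at most $N^{-1/2+o(1)}$. At $\theta=\theta_k+\Delta$, which lies in the parameter space, Taylor expansion and $E\nabla g_{i2}=0$ give
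\[
 \Big\|{\sum}'w_ig_{i1}(\theta)-Ne^{R_1^2/2}\theta_k\Big\|
 +\Big\|{\sum}'w_ig_{i2}(\theta)\Big\|\le N^{o(1)} .
\]

The vector $g_{k1}(\theta)$ is a positive multiple of $\theta_k$, of length $N^{R_1\sqrt\lambda+o(1)}$. A weight $w_k=o_p(1)$ therefore cancels $Ne^{R_1^2/2}\theta_k$ exactly. In the second block it adds only $O(N|\tilde V_k|)=O(N^{1/4})$. Give weight one to the other special subjects; their scores at $\theta$ are at most $N^{o(1)}$, because $\theta_k^Tx_l=O_p(1)$ for $l\ne k$. The total imbalance is $O(N^{1/4})$, while $\lambda_{\min}(N\wC)\ge cN$ at $\theta$. By (\ref{eq-two}),
\begin{equation}\label{eq-far}
 \inf_{\mB}Q_N\le\min_{1\le k\le m}\|Z_k\|^2+1+o_p(1).
\end{equation}

{\em Step 3: comparison.} Removing the special subjects changes $\|Z_0\|^2$ by $o_p(1)$. The vector $(Z_0,\ldots,Z_m)$ has dimension $N^{o(1)}$, and the third moments of its summands add to at most $N^{-1/2+o(1)}$. Yurinskii's coupling with $\delta=N^{-1/8}$ allows us to treat it as Gaussian.

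Put $\theta_0=0$. We have
\[
 Eg_{i2}(\theta_k)g_{i2}(\theta_l)^T
 =e^{\|\theta_k+\theta_l\|^2/2}\{I+(\theta_k+\theta_l)(\theta_k+\theta_l)^T\}.
\]
Hence the $q-m$ coordinates orthogonal to $\theta_1,\ldots,\theta_m$ give independent copies of a Gaussian vector in $\R^{m+1}$ with covariances $e^{-\|\theta_k-\theta_l\|^2/2}$. The other coordinates add $O_p(1)$ to each $\|Z_k\|^2$. Since $q\to\infty$, the central limit theorem gives, jointly in $k$,
\[
 \frac{\|Z_k\|^2-q}{\sqrt{2q}}\dto\Gamma_k,\qquad
 \Gamma_k=e^{-R_1^2}\Gamma_0+(1-e^{-2R_1^2})^{1/2}\Gamma_k'\quad(k\ge1),
\]
where $\Gamma_0,\Gamma_1',\ldots,\Gamma'_m$ are independent standard normal variables.

The cost one in (\ref{eq-far}) is negligible on the scale $\sqrt q$. Comparing with (\ref{eq-near}), we find
\[
 \liminf_NP(\|\wb-\beta_0\|>R')\ge P\Big(\min_{1\le k\le m}\Gamma_k<\Gamma_0\Big).
\]
The right side tends to one as $m\to\infty$.
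\end{proof}

\section{The QIF with Nonnegative Weights}\label{sec-pos}

The constructions above use negative weights. Define
\[
 Q_N^+(\beta)=\min\Big\{\|w-\one\|^2:\ \sum_iw_ig_i(\beta)=0,\ w_i\ge0\mbox{ for all }i\Big\}.
\]
For each $\beta$ this is a convex quadratic program, and $w=0$ is feasible. Divergences restricted to nonnegative weights are well known (Owen, 2001; Broniatowski and Keziou, 2012). Our point is that this restriction decides global consistency.

\begin{assumption}\label{as-mono}
For every possible response $y$, the quasi-score $h'(\eta)\{y-h(\eta)\}/v(\eta)$ is nonincreasing in $\eta\in\R$.
\end{assumption}

This holds for linear, logistic, probit and complementary log-log regression. It also holds for the log link with nonnegative responses and $1\le\kappa\le2$, which includes Poisson and gamma regression. The next proof adapts the usual localization argument for convex criteria (Hjort and Pollard, 1993), although $Q_N^+$ is not convex.

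\begin{theorem}[Global validity of $Q_N^+$]\label{thm-pos}
Under Assumptions \ref{as-loc} and \ref{as-mono},
\begin{equation}\label{eq-glob}
 Q_N^+(\beta)^{1/2}\ge c\sqrt N\min(\|\beta-\beta_0\|,1)-O_p(1)\quad\mbox{uniformly on }\R^q .
\end{equation}
For each $K$, w.h.p.\ $Q_N^+=Q_N$ throughout $\|\beta-\beta_0\|\le KN^{-1/2}$. Consequently, the global minimizer of $Q_N^+$ is asymptotically $N(\beta_0,J^{-1}/N)$, and $\inf Q_N^+\dto\chi^2_{r-q}$. For a linear hypothesis of codimension $p$, the statistic $\inf_{H_0}Q_N^+-\inf Q_N^+$ tends in law to $\chi^2_p$ under $H_0$, and to infinity under every fixed alternative.
\end{theorem}

\begin{proof}
For a unit vector $\e$, the functions $f_i(\tau)=-\e^Tg_{i1}(\beta_0+\tau\e)$ are nondecreasing by Assumption \ref{as-mono}. By Assumption \ref{as-loc}, there is $\tau_0>0$ such that w.h.p., uniformly in $\e$ and $0\le\tau\le\tau_0$,
\begin{equation}\label{eq-ray}
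 \sum_if_i(\tau)\ge cN\tau-O_p(\sqrt N),\qquad\sum_if_i(\tau)^2\le CN .
\end{equation}
Let $w\ge0$ balance at $\beta_0+\tau\e$, where $\tau\ge0$ is arbitrary, and put $\tau'=\min(\tau,\tau_0)$. Then
\[
 0=\sum_iw_if_i(\tau)\ge\sum_iw_if_i(\tau')\ge\sum_if_i(\tau')-\|w-\one\|\sqrt{CN}.
\]
This proves (\ref{eq-glob}). By Lemma \ref{lem-loc}(b), the optimal weights in (\ref{eq-w}) are w.h.p.\ positive throughout the ball of radius $KN^{-1/2}$, so the criteria agree there. Thus (\ref{eq-glob}) confines the minimizers to balls of this order, where Lemma \ref{lem-loc} applies. It also gives $\inf_{H_0}Q_N^+\ge cN$ w.h.p.\ when $\beta_0\notin H_0$.
\end{proof}

The same argument works under Assumption \ref{as-dim}, with (\ref{eq-F}) and $\sum_if_i(\tau')^2\le N^{1+o(1)}$ in place of (\ref{eq-ray}). The optimal weights at $\beta_0$ are then within $N^{-1/2+o(1)}$ of one. So the minimizer of $Q_N^+$ over $\R^q$ is within $N^{-1/2+o(1)}$ of $\beta_0$ for every finite $\lambda$.

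\begin{corollary}
Under Assumption \ref{as-loc}, the conclusions of Theorem \ref{thm-pos} hold for $Q_N$ itself in linear regression, and in logistic regression with $E\|X_i\|^2<\infty$.
\end{corollary}

\begin{proof}
Use the first bound in (\ref{eq-two}). In the logistic model, $\sum_if_i(\tau)$ is nondecreasing and $\sum_if_i(\tau)^2\le CN$ for all $\tau$. In the linear model, the first inequality of (\ref{eq-ray}) holds for all $\tau\ge0$, and $\sum_if_i(\tau)^2\le CN(1+\tau)^2$. In both cases (\ref{eq-glob}) follows for $Q_N$.
\end{proof}

Compactness can therefore be dropped for the two links plotted by Pilla and Loader (2005), but not for the log link.

Finally, let $\varphi:\R\to[0,\infty]$ be convex and twice continuously differentiable near one, with $\varphi(1)=0$ and $\varphi''(1)>0$. Let $Q_N^\varphi(\beta)$ be the infimum of $\sum_i\varphi(w_i)$ over balancing weights. This is the minimum-discrepancy form of generalized empirical likelihood (Newey and Smith, 2004). It includes $Q_N$, $Q_N^+$, empirical likelihood and exponential tilting.

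\begin{theorem}[Characterization of global consistency]\label{thm-gel}
If $\varphi(w)=\infty$ for all $w<0$, the global minimizer of $Q_N^\varphi$ is $\sqrt N$-consistent in every model satisfying Assumptions \ref{as-loc} and \ref{as-mono}. If $\varphi(w)<\infty$ for some $w<0$, it is inconsistent in every model satisfying all the conditions of Corollary \ref{cor-inc}.
\end{theorem}

\begin{proof}
Convexity gives $\varphi(w)\ge c\min\{(w-1)^2,|w-1|\}$. Summing,
\[
 \sum_i\varphi(w_i)\ge c\min(\|w-\one\|^2,\|w-\one\|).
\]
In the first case this yields $Q_N^\varphi\ge c\min\{Q_N^+,(Q_N^+)^{1/2}\}$. The weights of Lemma \ref{lem-loc}(b) give $Q_N^\varphi(\beta_0)=O_p(1)$, and (\ref{eq-glob}) completes the argument.

In the second case $\varphi$ is finite and continuous at zero, so the weights of Theorem \ref{thm-finite} give $\inf Q_N^\varphi\le r\varphi(0)$. On the other hand, $Q_N^\varphi\ge c\min(Q_N,Q_N^{1/2})$. By Lemma \ref{lem-loc}(c), $\inf_UQ_N^\varphi$ exceeds $r\varphi(0)+1$ with probability bounded away from zero.
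\end{proof}

\section{Conclusions}

Under the log link, the analogy between the QIF and a loglikelihood is only local. For Gaussian designs, the scores can be balanced far from the truth at a cost of one per basis matrix. This caps the test statistics and often captures the estimator. Bounding the slopes prevents the failure up to a radius of order $\sqrt{\log N}$, and in the gamma model a fixed ball prevents it only up to a dimension of order $(\log N)^2$. Nonnegative weights remove the failure and leave the local theory unchanged.

These results are compatible with the classical theorems for a fixed dimension and a fixed compact set. They do not affect a root sought in a small neighborhood of $\beta_0$. Theorem \ref{thm-finite} holds at every sample size. Theorems \ref{thm-limit}--\ref{thm-dim} are limit statements for Gaussian designs, with no rate of convergence. Since Proposition \ref{prop-up} relies on a rare configuration of extremes, the limit $s$ may be approached slowly.

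\section*{References}
\begingroup
\small\parindent=-1.5em\leftskip=1.5em\parskip=3pt

\hspace*{-1.5em}Antoine, B., Bonnal, H. and Renault, E. (2007). On the efficient use of the informational content of estimating equations: implied probabilities and Euclidean empirical likelihood. {\em J. Econometrics} 138, 461--487.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. {\em Probab. Theory Related Fields} 132, 579--612.

Borelli, L., Exel, G., Moreira, M. J. and Sharifvaghefi, M. (2026). On nonlinear eigenvalue methods for estimation and identification-robust inference in moment restriction models. arXiv:2612.40205.

Broniatowski, M. and Keziou, A. (2012). Divergences and duality for estimation and test under moment condition models. {\em J. Statist. Plann. Inference} 142, 2554--2573.

Cho, H. and Qu, A. (2013). Model selection for correlated data with diverging number of parameters. {\em Statist. Sinica} 23, 901--927.

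Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. {\em Phys. Rev. B} 24, 2613--2626.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\em Econometrica} 50, 1029--1054.

Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. {\em J. Bus. Econom. Statist.} 14, 262--280.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Kroencke, T. A. (2025). Robust inference for consumption-based asset pricing with power. {\em Critical Finance Review} 14, 129--178.

Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. {\em Biometrika} 99, 703--716.

Liang, H. and Chen, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.

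Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\em Biometrika} 73, 13--22.

Maclagan, D. and Sturmfels, B. (2015). {\em Introduction to Tropical Geometry}. American Mathematical Society.

Moreira, M. J., Newey, W. K. and Sharifvaghefi, M. (2026). An algebraic approach to continuously updating GMM: estimation and inference. arXiv:2609.36445.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. {\em Econometrica} 72, 219--255.

Owen, A. B. (2001). {\em Empirical Likelihood}. Chapman and Hall/CRC.

Pilla, R. S. and Loader, C. (2005). On large-sample estimation and testing via quadratic inference functions for correlated data. arXiv:math/0505360.

Pollard, D. (2002). {\em A User's Guide to Measure Theoretic Probability}. Cambridge University Press.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. {\em Biometrika} 87, 823--836.

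Qu, A. and Song, P. X.-K. (2004). Assessing robustness of generalised estimating equations and quadratic inference functions. {\em Biometrika} 91, 447--459.

Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. {\em Econometrica} 68, 1055--1096.

Toda, A. A. and Walsh, K. J. (2017). Fat tails and spurious estimation of consumption-based asset pricing models. {\em J. Appl. Econometrics} 32, 1156--1177.

\endgroup

\end{document}
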